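# On multivariate Archimax copulas: Supports, singularity and fractal dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a bivariate Archimax copula $C$, Dietrich (2025) described the support under full-support assumptions on the Williamson measure $\gamma$ or the Pickands dependence measure $\vartheta$, and gave sufficient conditions for $C$ to be absolutely continuous, discrete or singular. We obtain exact statements in every dimension $d\ge2$, for all $d$-monotone generators and all $\vartheta$. We determine the support of $C$ and its three Markov kernel components, and give necessary and sufficient conditions for the measure $\mu_C$ to be absolutely continuous, or singular, with respect to Lebesgue measure.

If the bivariate Pickands measures have no atoms in $(0,1)$, singularity turns out to be a pairwise property: $\mu_C$ lives on a Lebesgue null set if and only if $\gamma$ and all bivariate Pickands measures do. Under the same assumption, the packing dimension of $\mu_C$ is $d-1$ plus the largest packing dimension of these univariate measures. An example shows that the assumption cannot be dropped.

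*2020 MSC:* 62H05, 62G32, 60E05, 28A80

## 1 Introduction

Archimax copulas were introduced by Capéraà et al. (2000) and carried to higher dimensions by Charpentier et al. (2014). They have the form
$$C(u)=\psi\big(\ell(\varphi(u_1),\dots,\varphi(u_d))\big),$$
where $\psi$ is a $d$-monotone generator with pseudo-inverse $\varphi$ and $\ell$ is a stable tail dependence function. The family contains all Archimedean copulas and all Extreme Value copulas (EVCs). The generator is encoded by a Williamson measure $\gamma$ on $(0,\infty)$, and $\ell$ by a Pickands dependence measure $\vartheta$ on the unit simplex.

Much is known about the mass distribution in the two subfamilies. For Archimedean copulas see McNeil and Nešlehová (2009) and Kasper et al. (2024). For bivariate EVCs see Mai and Scherer (2011), Trutschnig et al. (2016) and Dietrich and Trutschnig (2024). Absolute continuity of multivariate EVCs was characterized by Dombry et al. (2016).

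The work closest to ours is Dietrich (2025), which treats $d=2$. Its main theorem (Theorem 6.7) says that if $\gamma$ and $\vartheta$ are both absolutely continuous, both discrete (with no atoms of $\vartheta$ at the endpoints), or both singular, then so is the Markov kernel of $C$. Its Theorems 4.4, 4.5 and 6.12 identify supports when $\gamma$ or $\vartheta$ has no gaps. The follow-up by Dietrich and Trutschnig (2026) is also bivariate and concerns identifiability, convergence and estimation. We are not aware of converses for the whole Archimax family, or of corresponding results for $d\ge3$.

We first determine the support for arbitrary $d$, $\gamma$ and $\vartheta$, and characterize full support (Theorem 4.2, Corollary 4.3). We then compute the three kernel components (Theorem 5.2). For $d=2$ and $C$ different from the minimum copula $M$, this turns Dietrich's theorem into an equivalence (Corollary 5.3).

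For $d=3$, the discrete and the singular parts of that theorem are false as they stand (Examples 5.5 and 6.6). The correct multivariate statement is our main result, Theorem 6.5. It characterizes $\mu_C\ll\lambda_d$ and $\mu_C\perp\lambda_d$ without further assumptions. Outside a degenerate case, it also gives the Hausdorff and packing dimensions of $\mu_C$.

The answer is particularly simple in terms of the images $\vartheta_{ij}$ of $\vartheta|_{\{w_iw_j>0\}}$ under $w\mapsto\log(w_i/w_j)$. If these measures have no atoms, then
$$\mu_C\perp\lambda_d\iff\gamma\perp\lambda\ \text{ and }\ \vartheta_{ij}\perp\lambda\ \text{ for all }i<j,$$
$$\dim_P\mu_C=d-1+\max\Big\{\dim_P\gamma,\ \max_{i<j}\dim_P\vartheta_{ij}\Big\}.$$
The difficulty is that the general criterion involves only a part of each $\vartheta_{ij}$. We show that the remaining part is controlled by the other pairs of coordinates, because in suitable trivariate projections it lies on monotone curves.

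Our starting point is the hitting scenario formula of Dombry and Éyi-Minko (2013) for max-stable laws, which we convert into a polar decomposition of $\mu_C$. For $d=2$ such a decomposition goes back to Capéraà et al. (2000); see also Mai (2022). For $\ell_p$-norms, a closely related one is due to Mai and Wang (2021). The cones we use come from tropical convexity (Develin and Sturmfels, 2004).

Section 2 fixes notation and Section 3 derives the polar decomposition. Sections 4 and 5 deal with supports and kernel components, and Section 6 with absolute continuity, singularity and dimension. Two auxiliary lemmas are proved in the Appendix.

## 2 Notation and preliminaries

### 2.1 General notation

Let $[d]=\{1,\dots,d\}$, $\mathbb I=[0,1]$ and $\mathbb O=(0,\infty)^d$. Let $\Delta$ be the unit simplex in $\mathbb R^d$ and $\Delta^\circ=\Delta\cap\mathbb O$. We write $x_B=(x_i)_{i\in B}$ and $x_{-i}=x_{[d]\setminus\{i\}}$, and $\vee$ denotes the componentwise maximum. Lebesgue measure on $\mathbb R^k$ is $\lambda_k$, with $\lambda=\lambda_1$. The image of a measure $\mu$ under a map $f$ is $\mu^f$. A set *carries* $\mu$ if its complement is $\mu$-null. Supports of measures on $\mathbb O$ or $(0,\infty)$, and closures of subsets of $\mathbb O$, are taken relative to these spaces.

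Every finite measure on $\mathbb R$ splits into an absolutely continuous, a discrete and a singular (atomless) part. We index these by $\bullet\in\{abs,dis,sing\}$. For a finite measure $\mu$ on $\mathbb R^k$, split the conditional distribution of the last coordinate, given the others, in this way (Lange, 1973). Integrating back defines the *kernel components* $\mu^\bullet$, as in Kasper et al. (2024) and Dietrich (2025). We say that $\mu$ has *type* $\bullet$ if $\mu=\mu^\bullet$; the zero measure has every type. Uniqueness of disintegration gives three rules.

- **(K1)** $(f\mu)^\bullet=f\mu^\bullet$ for densities $f\ge0$. Hence the definition extends to $\sigma$-finite measures, $\mu\mapsto\mu^\bullet$ is additive, and types are inherited under $\ll$.
- **(K2)** $(\eta\otimes\mu)^\bullet=\eta\otimes\mu^\bullet$.
- **(K3)** Components commute with locally bi-Lipschitz injections $(x,s)\mapsto(f(x),g(x,s))$ of open sets, where $f$ is injective.

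For the classical notions of absolute continuity and singularity we write $\ll$ and $\perp$.

Let $\dim$ denote either Hausdorff dimension $\dim_H$ or packing dimension $\dim_P$. For a measure, $\dim\mu$ is the infimum of $\dim N$ over Borel sets $N$ carrying $\mu$; the zero measure has dimension $0$. This quantity is monotone under $\ll$, countably stable, and invariant under locally bi-Lipschitz injections. For $N\subseteq\mathbb R$, a finite measure $\eta\ne0$ on $\mathbb R$, and a bounded open box $Q\subset\mathbb R^k$,
$$\dim(N\times\mathbb R^k)\le\dim N+k,\qquad\dim(\eta\otimes\lambda_k|_Q)=\dim\eta+k.\tag{1}$$
The inequality is a standard product formula (Falconer, 2003, Chapter 7). The equality holds because $\dim_H\mu$ and $\dim_P\mu$ are the essential suprema of the lower and upper local dimensions of $\mu$ (Falconer, 1997, Chapter 10).

### 2.2 Archimax copulas

Throughout, $\gamma$ is a probability measure on $(0,\infty)$, and $\vartheta$ is a probability measure on $\Delta$ with $\int w_i\,\mathrm d\vartheta=1/d$ for all $i$. Put
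$$\psi(x)=\int(1-tx)_+^{d-1}\,\mathrm d\gamma(t),\qquad\ell(x)=d\int\max_i x_iw_i\,\mathrm d\vartheta(w).$$
These formulas produce all $d$-monotone generators (McNeil and Nešlehová, 2009) and all stable tail dependence functions. The associated function $C$ is a copula (Charpentier et al., 2014), and $\mu_C$ denotes its measure.

Let $\rho$ be the image of $\gamma$ under $t\mapsto1/t$, and let $r^*=\varphi(0)=\sup\operatorname{supp}\rho$. The generator is *strict* if $r^*=\infty$. For $z\in\mathbb O$ set
$$V(z)=\ell(1/z_1,\dots,1/z_d),\qquad\Phi(z)=\big(\psi(1/z_1),\dots,\psi(1/z_d)\big).$$
The continuous map $\Phi$ restricts to a locally bi-Lipschitz bijection from $(1/r^*,\infty)^d$ onto $(0,1)^d$. Let $m$ be the probability measure on the former box with $m^\Phi=\mu_C$. Its distribution function on $\mathbb O$ is $\psi\circ V$.

On $\Delta_{ij}=\{w\in\Delta:w_iw_j>0\}$, and on $\mathbb O$, put $\xi_{ij}(w)=\log(w_i/w_j)$. For $i\ne j$ define
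$$\vartheta_{ij}=(\vartheta|_{\Delta_{ij}})^{\xi_{ij}}.$$
Up to a smooth change of variable and a positive density, this is the restriction to $(0,1)$ of the Pickands measure of the $(i,j)$-margin of $\ell$. We call $\vartheta$ *tie-free* if no $\vartheta_{ij}$ has an atom.

### 2.3 Cones generated by the Pickands measure

Let $S=\operatorname{supp}\vartheta$. For $\emptyset\ne I\subseteq[d]$, $z\in(0,\infty)^I$ and $w\in\Delta$, let $J_I(w,z)$ be the set of $i\in I$ that maximize $w_i/z_i$. If $w_I=0$, we set $J_I(w,z)=\emptyset$ instead. By continuity, if $w_I\ne0$, then
$$\emptyset\ne J_I(w',z')\subseteq J_I(w,z)\quad\text{for all }(w',z')\text{ near }(w,z).\tag{2}$$

A point $w\in S$ with $J_I(w,z)=\{k\}$ is called a *$k$-witness* for $z$. Let $\Omega_I$ be the set of all $z$ having a $k$-witness for every $k\in I$. By (2), it is an open cone. We drop the index $I$ when $I=[d]$. Finally, put
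$$T_k=\{s_1w^1\vee\dots\vee s_kw^k:\ s_l>0,\ w^l\in S\}\cap\mathbb O.$$
Equivalently, $z\in T_k$ if and only if $[d]$ is covered by $k$ of the sets $J(w,z)$, $w\in S$. By (2) and compactness of $S$, the cone $T_k$ is closed in $\mathbb O$.

For $n\notin I$ write $I'=I\cup\{n\}$ and
$$h(w,z)=\frac{w_n}{\max_{k\in I}w_k/z_k},\qquad b(z)=\sup_{w\in S}h(w,z)\in(0,\infty],$$
where $0/0=0$ and $a/0=\infty$ for $a>0$. If $w_I\ne0$, then
$$J_{I'}(w,(z,s))=\begin{cases}\{n\},&s<h(w,z),\\ J_I(w,z)\cup\{n\},&s=h(w,z),\\ J_I(w,z),&s>h(w,z).\end{cases}\tag{3}$$
Moreover, $(z,s)$ has an $n$-witness if and only if $s<b(z)$.

**Lemma 2.1.** *We have $T_d=\Omega\cup T_{d-1}$ and $\dim_P(T_d\setminus\Omega)\le d-1$.*

*Proof.* Clearly $\Omega\cup T_{d-1}\subseteq T_d$. Suppose $z\in T_d$ has no $n$-witness, and put $I=[d]\setminus\{n\}$. Some $w\in S$ satisfies $n\in J(w,z)$. Then $|J(w,z)|\ge2$, so $z\in T_{d-1}$.

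Also $z_n\le h(w,z_I)\le b(z_I)\le z_n$, so $z$ lies on the graph of $b$. The function $b$ is non-decreasing, homogeneous of degree one and finite at $z_I$. It is therefore finite everywhere and locally Lipschitz. Thus $T_d\setminus\Omega$ is covered by at most $d$ locally Lipschitz graphs. ∎

**Lemma 2.2.** *Let $\vartheta$ be tie-free, $z\in\Omega_I$ and $n\notin I$. For every $k\in I$ there is a $k$-witness $w^k$ for $z$ with $h(w^k,z)<b(z)$. Consequently,*
$$(z,s)\in\Omega_{I'}\quad\text{whenever}\quad\max_{k\in I}h(w^k,z)<s<b(z),$$
*and all cones $\Omega_I$ are non-empty.*

*Proof.* The $k$-witnesses form a non-empty, relatively open subset of $S$, which has positive $\vartheta$-measure. On this set, $h(w,z)=z_kw_n/w_k<\infty$. If this were identically equal to $b(z)>0$, then $\vartheta_{nk}$ would have an atom. The second assertion follows from (3). The last follows by induction from $\Omega_{\{k\}}=(0,\infty)$. ∎

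This proof does not use the normalization of $\vartheta$. It only needs $\vartheta(\{w_k>0\})>0$ for the coordinates involved.

## 3 Polar decomposition of Archimax copulas

The exponent measure $\nu$ is the image of $d\,s^{-2}\,\mathrm ds\,\mathrm d\vartheta(w)$ under $(s,w)\mapsto sw$. On $\{y_k>0\}$ we may write $y=xw/w_k$ with $x=y_k$, and then
$$\mathrm d\nu=d\,w_k\,x^{-2}\,\mathrm dx\,\mathrm d\vartheta(w).\tag{4}$$
Let $\nu_B$ be the $B$-marginal of $\nu$, restricted to $(0,\infty)^B$.

Let $\pi$ be a partition of $[d]$. Call a tuple $(y^B)_{B\in\pi}$ *admissible* if, for every $B\in\pi$ and $i\in B$, we have $y^B_i>0$ and $y_i^B>y_i^{B'}$ for all $B'\ne B$. Let $m_\pi$ be the image under $(y^B)\mapsto z=\bigvee_By^B$ of $\nu^{\otimes|\pi|}$, restricted to admissible tuples. For such a tuple, the direction $w^B\in\Delta$ of $y^B$ satisfies $J(w^B,z)=B$.

We use the following result of Dombry and Éyi-Minko (2013; Proposition 3 and Theorem 3 of the arXiv version). The law with distribution function $e^{-V}$ equals $e^{-V}\sum_\pi m_\pi$, and
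$$m_\pi=p_\pi\bigotimes_{B\in\pi}\nu_B,\qquad p_\pi(z)=\prod_{B\in\pi}\nu\big(y_{B^c}<z_{B^c}\mid y_B=z_B\big).\tag{5}$$

Put $m_k=\sum_{|\pi|=k}m_\pi$ and $m'=m_1+\dots+m_{d-1}$. We identify $\mathbb O$ with $(0,\infty)\times\Delta^\circ$ through the locally bi-Lipschitz polar coordinates
$$(r,\theta)=(V(z),z/\|z\|_1),\qquad z=V(\theta)\theta/r.$$
Since $m_k(cE)=c^{-k}m_k(E)$ for $c>0$, there are measures $\sigma_k$ on $\Delta^\circ$ with
$$m_k=\frac{r^{k-1}}{(k-1)!}\,\mathrm dr\otimes\sigma_k.$$
Integrating $e^{-V}$ shows that $\sum_k\sigma_k(\Delta^\circ)=1$.

**Lemma 3.1.** *The measure $\sigma_d$ is equivalent to $(d-1)$-dimensional Lebesgue measure on $\Omega\cap\Delta$.*

*Proof.* By (4), $m_d$ has the Lebesgue density $\prod_kz_k^{-2}q_k(z)$, where
$$q_k(z)=d\int w_k\mathbf 1\{J(w,z)=\{k\}\}\,\mathrm d\vartheta(w).$$
By (2), $q_k(z)>0$ if and only if $z$ has a $k$-witness. So the density is positive exactly on $\Omega$. ∎

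For $1\le k<d$ define
$$\psi_k(r)=\frac{(d-1)!}{(d-1-k)!}\int_{(r,\infty)}u^{-k}(1-r/u)^{d-1-k}\,\mathrm d\rho(u).$$
This function is positive for $0<r<r^*$ and vanishes for $r\ge r^*$.

**Theorem 3.2.** *For all $\gamma$ and $\vartheta$,*
$$m=\rho\otimes\sigma_d+\sum_{k=1}^{d-1}\psi_k(V)\,m_k.\tag{6}$$
*The sum over $k$ is equivalent to the restriction of $m'$ to $\{V<r^*\}$.*

*Proof.* Fix $z\in\mathbb O$ and put $v=V(z)$. The point with polar coordinates $(r,\theta)$ is $\le z$ if and only if $r\ge a(\theta):=V(\theta)\max_i\theta_i/z_i$. Let
$$g_k(r)=\frac{r^{k-1}}{(k-1)!}\,\sigma_k(\{a\le r\}).$$
Evaluating the distribution function $e^{-V}$ at $z/s$ gives
$$e^{-sv}=\sum_{k=1}^ds^k\int_0^\infty e^{-sr}g_k(r)\,\mathrm dr\qquad(s>0).$$
Divide by $s^d$ and use uniqueness of Laplace transforms. This yields
$$\frac{(u-v)_+^{d-1}}{(d-1)!}=g_d(u)+\sum_{k<d}\int_0^u\frac{(u-r)^{d-1-k}}{(d-1-k)!}\,g_k(r)\,\mathrm dr$$
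for almost every $u>0$, and then for every $u>0$ by right-continuity. Multiplying by $(d-1)!\,u^{1-d}$ and integrating with respect to $\rho$, we obtain
$$\psi(v)=\int\sigma_d(\{a\le u\})\,\mathrm d\rho(u)+\sum_{k<d}\int_0^\infty\psi_k(r)g_k(r)\,\mathrm dr.$$
Hence both sides of (6) have the same distribution function. ∎

## 4 Supports of Archimax copulas

**Lemma 4.1.** $\operatorname{supp}m'=T_{d-1}$.

*Proof.* By definition, the closed set $T_{d-1}$ carries $m'$.

Conversely, let $O\subseteq\mathbb O$ be an open set meeting $T_{d-1}$. Since $sw\in\operatorname{supp}\nu$ for $s>0$ and $w\in S$, the tuples with $y^1\vee\dots\vee y^{d-1}\in O$ have positive $\nu^{\otimes(d-1)}$-measure. By (4), for almost all of them each coordinate maximum is attained by exactly one member. Hence one assignment $[d]\to[d-1]$ of coordinates to members occurs on a set of positive measure. Let $\pi$ be the partition into its non-empty fibres. Discarding the unused members and applying Fubini's theorem gives $m_\pi(O)>0$. ∎

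**Theorem 4.2.** *For all $\gamma$ and $\vartheta$, the support of $\mu_C$ is the closure in $\mathbb I^d$ of the image under $\Phi$ of*
$$\big(\overline\Omega\cap\{V\in\operatorname{supp}\rho\}\big)\ \cup\ \big(T_{d-1}\cap\{V\le r^*\}\big).\tag{7}$$

*Proof.* By Lemma 3.1, the first set is the support of $\rho\otimes\sigma_d$. By Lemma 4.1, and because $T_{d-1}$ is a cone, the second is the support of $m'|_{\{V<r^*\}}$. So (7) equals $\operatorname{supp}m$ by Theorem 3.2. Continuity of $\Phi$ completes the proof. ∎

**Corollary 4.3.** *We have $\operatorname{supp}\mu_C=\mathbb I^d$ if and only if at least one of the following holds:*

- *(a) $\gamma$ has full support and $S$ contains all vertices of $\Delta$;*
- *(b) $\psi$ is strict and $T_{d-1}=\mathbb O$.*

*Proof.* Suppose $\psi$ is not strict, so that (a) and (b) fail. If $\ell(1,\dots,1)>1$, then $C(\varepsilon,\dots,\varepsilon)=0$ for small $\varepsilon>0$. Otherwise $C=M$. In neither case is the support full.

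Now let $\psi$ be strict. Then full support means that (7) equals $\mathbb O$. If some $r>0$ lies outside $\operatorname{supp}\rho$, this holds if and only if the cone $T_{d-1}$ contains $\{V=r\}$, which is (b).

If $\rho$ has full support, then (7) equals $T_d$ by Lemma 2.1. Clearly $T_d=\mathbb O$ if $S$ contains all vertices $e_i$. Conversely, suppose $T_d=\mathbb O$. Take $z^l\in\mathbb O$ with $z^l\to e_i$, and $w^l\in S$ with $i\in J(w^l,z^l)$. Then $w_j^l\le z^l_j/z^l_i\to0$ for $j\ne i$, so $e_i\in S$. ∎

## 5 Markov kernel components and their supports

**Lemma 5.1.** $(\rho\otimes\sigma_d)^\bullet=\rho^\bullet\otimes\sigma_d$, *where the components on the left refer to the Cartesian coordinates $z$.*

*Proof.* For $x\in(0,\infty)^{d-1}$ and $s<s'$, the definition of $\ell$ gives
$$V(x,s)-V(x,s')\ge(1/s-1/s')\,q_d(x,s').$$
The function $q_d$ is positive on $\Omega$, and it is lower semicontinuous by (2) and Fatou's lemma. Hence $\Lambda(z)=(z_{-d},V(z))$ is injective and locally bi-Lipschitz on $\Omega$.

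In particular, for each fixed $r$, the map $\theta\mapsto z_{-d}$ is locally bi-Lipschitz on $\Omega\cap\Delta$. By Lemma 3.1, it sends $\sigma_d$ to a measure $\ll\lambda_{d-1}$. Fubini's theorem now gives $(\rho^\bullet\otimes\sigma_d)^\Lambda\ll\lambda_{d-1}\otimes\rho^\bullet$. By (K1)–(K3), $\rho^\bullet\otimes\sigma_d$ has type $\bullet$. ∎

**Theorem 5.2.** *Let $B_\pi$ be the block of $\pi$ containing $d$. For all $\gamma$, $\vartheta$ and $\bullet\in\{abs,dis,sing\}$, the component $\mu_C^\bullet$ is the image under $\Phi$ of*
$$\rho^\bullet\otimes\sigma_d+\sum_{|\pi|<d}\psi_{|\pi|}(V)\,p_\pi\Big(\bigotimes_{B\in\pi,\ B\ne B_\pi}\nu_B\Big)\otimes\nu_{B_\pi}^\bullet.$$

*Proof.* Insert (5) into (6), and apply Lemma 5.1 and (K1)–(K3). ∎

For $d=2$, identify $(1-t,t)\in\Delta$ with $t\in\mathbb I$. Put $A(t)=\ell(t,1-t)$, $L=\min S$, $R=\max S$ and $\vartheta_0=\vartheta|_{(0,1)}$. In polar coordinates,
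$$\Phi(r,t)=\Big(\psi\big(\tfrac{rt}{A(t)}\big),\ \psi\big(\tfrac{r(1-t)}{A(t)}\big)\Big).$$
Let $\tau_A=\int\frac{2t(1-t)}{A(t)}\,\mathrm d\vartheta(t)$, which is Kendall's tau of the EVC with Pickands function $A$.

**Corollary 5.3.** *Let $d=2$, $C\ne M$ and $\bullet\in\{abs,dis,sing\}$. Then $\tau_A<1$, and the following hold.*

*(i) The mass of the component is*
$$\mu_C^\bullet(\mathbb I^2)=(1-\tau_A)\,\gamma^\bullet((0,\infty))+\int\frac{2t(1-t)}{A(t)}\,\mathrm d\vartheta_0^\bullet(t).$$

*(ii) $\mu_C$ has type $\bullet$ if and only if both $\gamma$ and $\vartheta_0$ have type $\bullet$.*

*(iii) $\operatorname{supp}\mu_C^\bullet$ is the closure of the set of points $\Phi(r,t)$, $0<t<1$, with*
$$(r,t)\in\big(\operatorname{supp}\rho^\bullet\times[L,R]\big)\cup\big((0,r^*)\times\operatorname{supp}\vartheta_0^\bullet\big).$$

*Proof.* We have $m_1=\nu|_{\mathbb O}$ and $V(1-t,t)=A(t)/(t(1-t))$. Therefore $\sigma_1=\frac{2t(1-t)}{A(t)}\vartheta_0$, which has mass $\tau_A$. By (4), $m_1$ is a product measure in the coordinates $(z_1,t)$. So $m_1^\bullet$ is obtained by replacing $\vartheta_0$ with $\vartheta_0^\bullet$.

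Since $C\ne M$, the interval $\Omega\cap\Delta=(L,R)$ is non-empty. Hence the mass $1-\tau_A$ of $\sigma_2$ is positive. All three assertions now follow from Theorem 5.2 and Lemma 3.1. ∎

Assertion (ii) contains Dietrich (2025, Theorem 6.7) for $C\neq M$, supplies the converse, and removes the restriction on atoms at the endpoints. The next corollary extends Theorem 6.12 of that paper to higher dimensions.

**Corollary 5.4.** *Suppose that $\vartheta$ is tie-free, or that $d=2$ and $C\ne M$. If $\operatorname{supp}\gamma^\bullet\supseteq(1/r^*,\infty)$, then $\operatorname{supp}\mu_C^\bullet=\operatorname{supp}\mu_C$.*

*Proof.* We have $T_{d-1}\subseteq\overline\Omega$. In the first case this is Lemma A.1, and in the second it follows from $S\subseteq[L,R]$. So (7) equals $\overline\Omega\cap\{V\le r^*\}$, which is the support of $\rho^\bullet\otimes\sigma_d$. Now apply Theorem 5.2. ∎

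**Example 5.5.** Let $d=3$ and let $\vartheta$ be uniform on the three permutations of $(2,1,1)/4$. For $\pi=\{\{1,2\},\{3\}\}$, the pair $s(2,1,1)$, $s'(1,1,2)$ is admissible when $s'<s<2s'$. Thus $m_\pi\ne0$. Since $\nu_{\{3\}}\ll\lambda$, Theorem 5.2 gives $\mu_C^{abs}\ne0$ for every $\gamma$. So discreteness of $\gamma$ and $\vartheta$ does not pass to the kernel of $C$ in dimension three.

## 6 Absolute continuity, singularity and dimension

### 6.1 Reduction to univariate measures

For distinct $i,j\in I$, let
$$G^I_{ij}=\{w\in\Delta:\ \{i,j\}\subseteq J_I(w,z)\text{ for some }z\in\Omega_I\}\subseteq\Delta_{ij}.$$
Write $G_{ij}=G_{ij}^{[d]}$, and define the *active part* of $\vartheta_{ij}$ by
$$\vartheta^\circ_{ij}=(\vartheta|_{G_{ij}})^{\xi_{ij}}.$$
For $w\in\Delta_{ij}$ and $x\in(0,\infty)^{I\setminus\{i\}}$, let $\zeta(w,x)\in(0,\infty)^I$ be the vector $x$ completed by the $i$-th coordinate $x_jw_i/w_j$.

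**Lemma 6.1.** *Every $w^0\in G_{ij}^I$ has an open neighbourhood $U\subseteq\Delta_{ij}$ such that, for some bounded open box $Q\ne\emptyset$,*
$$\zeta(w,x)\in\Omega_I\quad\text{and}\quad J_I(w',\zeta(w,x))\subseteq\{i,j\}\qquad(w,w'\in U,\ x\in Q).$$
*In particular, $J_I(w,\zeta(w,x))=\{i,j\}$, and $G^I_{ij}$ is open. If $I=[d]$, then $U$ and $Q$ can be chosen so that, in the coordinates $(\xi_{ij}(z),z_{-i})$,*
$$(\vartheta|_U)^{\xi_{ij}}\otimes\lambda_{d-1}|_Q\ll m.\tag{8}$$

*Proof.* Choose $z^0\in\Omega_I$ with $\{i,j\}\subseteq J_I(w^0,z^0)$. After slightly increasing the other coordinates of $z^0$, we have $J_I(w^0,z^0)=\{i,j\}$. Since $z^0=\zeta(w^0,z^0_{I\setminus\{i\}})$, the first assertions follow from (2) and the openness of $\Omega_I$.

Let $I=[d]$. By rescaling $z^0$ and shrinking $U$ and $Q$, we may assume $V\circ\zeta<r^*$ on $U\times Q$. Let $\pi$ consist of $\{i,j\}$ and singletons. In (4), parametrize $y^{\{i,j\}}$ by its $j$-th coordinate and $y^{\{k\}}$ by its $k$-th coordinate. For Borel sets $E$ this gives
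$$m_\pi(E)\ge\int_U\int_Q\mathbf 1_E(\zeta(w,x))\,\frac{d\,w_j}{x_j^2}\prod_{k\ne i,j}\frac{q_k(\zeta(w,x))}{x_k^2}\,\mathrm dx\,\mathrm d\vartheta(w).$$
The weight is positive because $\zeta(w,x)\in\Omega$. Since $\xi_{ij}(\zeta(w,x))=\xi_{ij}(w)$, Theorem 3.2 yields (8). ∎

**Lemma 6.2.** *Suppose the Borel sets $N_0$ and $N_{ij}$ carry $\rho$ and $\vartheta_{ij}^\circ$, respectively. Then $m$ is carried by*
$$(T_d\setminus\Omega)\ \cup\ \{V\in N_0\}\ \cup\ \bigcup_{i<j}\{\xi_{ij}\in N_{ij}\}.$$

*Proof.* The set $\{V\in N_0\}$ carries $\rho\otimes\sigma_d$.

If $|\pi|<d$, choose $i<j$ in a common block $B$. For almost every admissible tuple, the maximum $z$ lies in $T_d$, and the direction $w$ of $y^B$ avoids the $\vartheta$-null set $G_{ij}\cap\{\xi_{ij}\notin N_{ij}\}$. If $z\in\Omega$, then $J(w,z)=B$ shows that $w\in G_{ij}$. Hence $\xi_{ij}(z)=\xi_{ij}(w)\in N_{ij}$. ∎

### 6.2 From active parts to bivariate Pickands measures

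In this subsection, $\mathcal N$ is one of two families of subsets of $\mathbb R$: the Lebesgue null sets, or the sets of packing dimension at most a fixed $\alpha\ge0$. Both are closed under subsets, reflection and countable unions, and each member is contained in a Borel member. Call a measure *thin* if it is carried by a member of $\mathcal N$. Call $\Gamma\subseteq\mathbb R^2$ a *chain* if $(x-x')(y-y')\ge0$ for all $(x,y),(x',y')\in\Gamma$.

The next lemma describes the points of $S$ that stop being active when a coordinate is added.

**Lemma 6.3.** *Let $\vartheta$ be tie-free, $n\notin I$ and $I'=I\cup\{n\}$. Let $U\subseteq G^I_{ij}$ be as in Lemma 6.1, and put $F=(S\cap U)\setminus G_{ij}^{I'}$. Then:*

- *(i) $w_n>0$ on $F$, and $\{(\xi_{in}(w),\xi_{nj}(w)):w\in F\}$ is a chain;*
- *(ii) $\vartheta$-almost every $w\in F$ belongs to $G^{I'}_{in}\cap G^{I'}_{nj}$.*

*Proof.* Fix $x\in Q$ and write $z(w)=\zeta(w,x)$. We first show that
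$$h(w,z(w))=b(z(w))\in(0,\infty)\qquad(w\in F).\tag{9}$$
The left side is finite and at most $b(z(w))$. If it were smaller, Lemma 2.2 would give $s>h(w,z(w))$ with $(z(w),s)\in\Omega_{I'}$. By (3), $J_{I'}(w,(z(w),s))=\{i,j\}$, contrary to $w\notin G_{ij}^{I'}$. This proves (9), and in particular $w_n>0$.

(i) Let $w,w'\in F$, and put $\delta_k=\log(w_k'/w_k)$ for $k\in\{i,j,n\}$. Since $J_I(w',z(w))\subseteq\{i,j\}=J_I(w,z(w))$, we have
$$h(w',z(w))=h(w,z(w))\exp\big(\delta_n-\max\{\delta_i,\delta_j\}\big).$$
The left side is at most $b(z(w))$, so (9) gives $\delta_n\le\max\{\delta_i,\delta_j\}$. Exchanging $w$ and $w'$ gives $\delta_n\ge\min\{\delta_i,\delta_j\}$. Therefore $(\delta_i-\delta_n)(\delta_n-\delta_j)\ge0$, which is the chain property.

(ii) The function $\xi_{in}$ has only countably many local minimum values on $S\cap\Delta_{in}$, since each is its infimum over a member of a countable base. As $\vartheta$ is tie-free, the local minimizers lie in a $\vartheta$-null set.

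Suppose $w\in F$ is not a local minimizer, and put $z=z(w)$ and $s=b(z)$. By (3) and (9),
$$J_{I'}(w,(z,s))=\{i,j,n\}.$$
By Lemma 2.2 and (3), the point $(z,s)$ has a $k$-witness for each $k\in I$. Obtain $\tilde z$ from $z$ by increasing $z_j$ so little that these remain witnesses for $(\tilde z,s)$. Then
$$J_{I'}(w,(\tilde z,s))=\{i,n\}.$$
There are points $w'\in S$ arbitrarily close to $w$ with $\xi_{in}(w')<\xi_{in}(w)$. By (2), any such point sufficiently close to $w$ is an $n$-witness for $(\tilde z,s)$. Hence $(\tilde z,s)\in\Omega_{I'}$, and so $w\in G_{in}^{I'}$.

Exchanging the roles of $i$ and $j$ shows that almost every $w\in F$ also lies in $G^{I'}_{nj}$. ∎

**Lemma 6.4.** *If $\vartheta$ is tie-free and all $\vartheta_{ij}^\circ$ are thin, then all $\vartheta_{ij}$ are thin.*

*Proof.* For $|I|\ge2$, let $P(I)$ be the statement that $(\vartheta|_{G^I_{ij}})^{\xi_{ij}}$ is thin for all distinct $i,j\in I$. The hypothesis is $P([d])$. We show that $P(I\cup\{n\})$ implies $P(I)$.

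Countably many sets $U$ from Lemma 6.1 cover $G^I_{ij}$, so it suffices to treat one of them. By $P(I')$, the restriction of $\vartheta$ to $U\cap G_{ij}^{I'}$ has a thin image under $\xi_{ij}$. It remains to consider the set $F$ of Lemma 6.3.

By Lemma 6.3(ii) and $P(I')$, removing a $\vartheta$-null set from $F$ leaves a set $F_0$ with $\xi_{in}(F_0)\in\mathcal N$ and $\xi_{nj}(F_0)\in\mathcal N$. On $F_0$ we have $\xi_{ij}=\xi_{in}+\xi_{nj}$. Lemma 6.3(i) and Lemma A.2 therefore give $\xi_{ij}(F_0)\in\mathcal N$. This proves $P(I)$.

By downward induction, $P(\{i,j\})$ holds for every pair. Suppose $\xi_{ij}(w)$ lies strictly between the infimum and the supremum of $\xi_{ij}$ on $S\cap\Delta_{ij}$. Then $(w_i,w_j)\in\Omega_{\{i,j\}}$, so $w\in G_{ij}^{\{i,j\}}$. By tie-freeness, this covers $\vartheta$-almost all of $\Delta_{ij}$. Hence $\vartheta_{ij}$ is thin. ∎

### 6.3 The main theorem

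**Theorem 6.5.** *Let $d\ge2$, and let $C$ be the Archimax copula with Williamson measure $\gamma$ and Pickands dependence measure $\vartheta$.*

*(i) $\mu_C\ll\lambda_d$ if and only if $\gamma\ll\lambda$ and, on the relative interior of every face of $\Delta$ of positive dimension, $\vartheta$ is absolutely continuous with respect to the Lebesgue measure of that face.*

*(ii) $\mu_C\perp\lambda_d$ if and only if either $\Omega=\emptyset$, or $\gamma\perp\lambda$ and $\vartheta^\circ_{ij}\perp\lambda$ for all $i<j$.*

*(iii) If $\Omega\ne\emptyset$, then for both Hausdorff and packing dimension,*
$$\dim\mu_C=d-1+\max\Big\{\dim\gamma,\ \max_{i<j}\dim\vartheta_{ij}^\circ\Big\}.$$

*(iv) Let $\vartheta$ be tie-free. Then $\mu_C\perp\lambda_d$ if and only if $\gamma\perp\lambda$ and $\vartheta_{ij}\perp\lambda$ for all $i<j$. Moreover,*
$$\dim_P\mu_C=d-1+\max\Big\{\dim_P\gamma,\ \max_{i<j}\dim_P\vartheta_{ij}\Big\}.$$

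*Proof.* All properties involved are invariant under locally bi-Lipschitz bijections. We may therefore work with $m$ and $\rho$ in place of $\mu_C$ and $\gamma$.

(i) By Theorem 3.2 and the homogeneity of the $m_k$, we have $m\ll\lambda_d$ if and only if $m'\ll\lambda_d$ and $\rho\otimes\sigma_d\ll\lambda_d$. Since $m_d\ll\lambda_d$, the first condition says that the max-stable law with distribution function $e^{-V}$ has a density. By Dombry et al. (2016, Proposition 2.1), this is equivalent to the stated condition on $\vartheta$.

That condition makes $\vartheta$ tie-free, so $\Omega\ne\emptyset$ by Lemma 2.2. By Lemma 3.1, $\rho\otimes\sigma_d\ll\lambda_d$ is then equivalent to $\rho\ll\lambda$.

(ii) and (iii). If $\Omega=\emptyset$, then $m$ is carried by $T_d$, which is Lebesgue null by Lemma 2.1. Assume from now on that $\Omega\ne\emptyset$.

The sets $\{V\in N_0\}$ and $\{\xi_{ij}\in N_{ij}\}$ in Lemma 6.2 are locally bi-Lipschitz images of products of $N_0$ or $N_{ij}$ with an open subset of $\mathbb R^{d-1}$. Together with Lemma 2.1 and (1), this proves sufficiency in (ii) and the upper bound in (iii).

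Conversely, $\rho\otimes\sigma_d\le m$, and $\sigma_d$ is equivalent to Lebesgue measure on a non-empty open subset of $\Delta^\circ$. Furthermore, $G_{ij}$ is a countable union of sets $U$ satisfying (8). If $m\perp\lambda_d$, then all these product measures are $\perp\lambda_d$, so their first factors are $\perp\lambda$. This proves necessity in (ii). Applying (1) to the same product measures gives the lower bound in (iii).

(iv) Lemma 2.2 gives $\Omega\ne\emptyset$, and $\vartheta_{ij}^\circ\le\vartheta_{ij}$ by definition. By Lemma 6.4 for null sets, all $\vartheta_{ij}^\circ$ are $\perp\lambda$ if and only if all $\vartheta_{ij}$ are. Applying Lemma 6.4 to each $\alpha>\max_{i<j}\dim_P\vartheta_{ij}^\circ$ gives
$$\max_{i<j}\dim_P\vartheta_{ij}^\circ=\max_{i<j}\dim_P\vartheta_{ij}.$$
Now use (ii) and (iii). ∎

When $\Omega=\emptyset$, our argument gives only $\dim\mu_C\le d-1$. The formula in (iv) is claimed for packing dimension only. The last two examples show that singularity of $\vartheta$ itself is not the right condition for $d=3$, and that (iv) needs tie-freeness.

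**Example 6.6.** Let $d=3$, and let $\vartheta$ be uniform on a circle in $\Delta^\circ$ centred at the barycentre. This measure is atomless and is carried by a null set of $\Delta$. However, $\xi_{ij}$ is real-analytic and non-constant on the circle, so $0\ne\vartheta_{ij}\ll\lambda$. By Theorem 6.5(iv), $\mu_C$ has a non-zero part $\ll\lambda_3$ for every $\gamma$. Thus $C$ is singular neither in the classical nor in the kernel sense, even if $\gamma$ is singular.

**Example 6.7.** Let $d=3$. With probability $1/2$ take the point $(2,1,1)/4$. Otherwise take $(t,2,2)/(t+4)$, with $t$ uniform on $\mathbb I$. Permute the coordinates uniformly at random, and let $\vartheta$ be the resulting law. Then $(1,1,1)\in\Omega$, and every $\vartheta_{ij}$ has a non-zero absolutely continuous part.

Let $z\in\Omega$, and let $z_k$ be a largest coordinate. A $k$-witness satisfies $w_k/w_l>z_k/z_l\ge1$ for $l\ne k$, so it is a permutation of $(2,1,1)/4$. Hence all ratios $z_i/z_j$ lie in $(1/2,2)$. On $S$, the relation $w_i/w_j\in(1/2,2)$ forces $w_i=w_j$. So every $\vartheta_{ij}^\circ$ is carried by $\{0\}$.

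For discrete $\gamma$, assertions (ii) and (iii) give $\mu_C\perp\lambda_3$ and $\dim_P\mu_C=2$. Both conclusions of (iv) therefore fail for this $\vartheta$, although $\Omega\ne\emptyset$.

## Appendix: Auxiliary lemmas

**Lemma A.1.** *If $\vartheta$ is tie-free, then $T_{d-1}\subseteq\overline\Omega$.*

*Proof.* By Lemma 4.1, it suffices to show that $\overline\Omega$ carries each $m_\pi$. For $m_\pi$-almost every $z$ there are points $w^B\in S$ with $J(w^B,z)=B$ for all $B\in\pi$.

Let $U_B$ be a small open neighbourhood of $w^B$. Apply Lemma 2.2 to $\vartheta|_{U_B}$ and the coordinates in $B$. This yields $x^B\in(0,\infty)^B$ having, for every $k\in B$, a $k$-witness in $S\cap\overline{U_B}$. Each ratio $x^B_k/x^B_l$ lies between the values of $w_k/w_l$ at the $l$-witness and at the $k$-witness. Since $w^B_B$ is proportional to $z_B$, we can rescale $x^B$ so that $x^B\to z_B$ as $U_B$ shrinks.

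Put $x=(x^B)_{B\in\pi}$. For sufficiently small neighbourhoods, (2) gives $J(w,x)\subseteq B$ for all $w\in\overline{U_B}$. The witnesses for the $x^B$ are then witnesses for $x$. Hence $x\in\Omega$, and so $z\in\overline\Omega$. ∎

**Lemma A.2.** *Let $\mathcal N$ be as in Section 6.2. If both coordinate projections of a chain $\Gamma$ belong to $\mathcal N$, then so does $\Sigma=\{x+y:(x,y)\in\Gamma\}$.*

*Proof.* We may assume $\Gamma\ne\emptyset$.

*Null sets.* We use the classical parametrization of a monotone set by the sum of its coordinates, due to Minty. The points of $\Gamma$ have the form $(f(s),g(s))$ with $s\in\Sigma$, where $f$ and $g$ are non-decreasing and $f(s)+g(s)=s$. Extend $f$ to a non-decreasing $1$-Lipschitz function on $\mathbb R$, and put $g(s)=s-f(s)$.

Let $N_1,N_2$ be Borel null sets containing the two projections, and put $\Sigma'=f^{-1}(N_1)\cap g^{-1}(N_2)\supseteq\Sigma$. Change of variables gives
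$$\lambda(\Sigma')=\int_{\Sigma'}f'\,\mathrm d\lambda+\int_{\Sigma'}g'\,\mathrm d\lambda\le\lambda(N_1)+\lambda(N_2)=0.$$

*Packing dimension.* The half-open squares of an $\varepsilon$-grid that meet a chain are totally ordered, and each step enters a new row or a new column. Their number is therefore at most the number of rows plus the number of columns that are met. So the upper box dimension of a bounded chain is at most the larger of those of its two projections.

Given $\alpha'>\alpha$, cover each projection of $\Gamma$ by countably many bounded sets of upper box dimension at most $\alpha'$. Intersecting $\Gamma$ with their products shows that $\dim_P\Gamma\le\alpha'$. Since $\Sigma$ is a Lipschitz image of $\Gamma$, we conclude that $\dim_P\Sigma\le\alpha$. ∎

## References

Capéraà, P., Fougères, A.-L. and Genest, C. (2000). Bivariate distributions with given extreme value attractor. *J. Multivariate Anal.* 72, 30–49.

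Charpentier, A., Fougères, A.-L., Genest, C. and Nešlehová, J. G. (2014). Multivariate Archimax copulas. *J. Multivariate Anal.* 126, 118–136.

Develin, M. and Sturmfels, B. (2004). Tropical convexity. *Doc. Math.* 9, 1–27.

Dietrich, N. P. (2025). On bivariate Archimax copulas: Level sets, mass distributions and related results. arXiv:2506.17045.

Dietrich, N. and Trutschnig, W. (2024). On differentiability and mass distributions of typical bivariate copulas. arXiv:2408.06268.

Dietrich, N. and Trutschnig, W. (2026). Identifiability, convergence and nonparametric estimation of bivariate Archimax copulas. arXiv:2607.19087.

Dombry, C., Engelke, S. and Oesting, M. (2016). Asymptotic properties of the maximum likelihood estimator for multivariate extreme value distributions. arXiv:1612.05178.

Dombry, C. and Éyi-Minko, F. (2013). Regular conditional distributions of continuous max-infinitely divisible random fields. *Electron. J. Probab.* 18. arXiv:1109.6492.

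Falconer, K. (1997). *Techniques in Fractal Geometry.* Wiley.

Falconer, K. (2003). *Fractal Geometry*, 2nd ed. Wiley.

Kasper, T. M., Dietrich, N. and Trutschnig, W. (2024). On convergence and mass distributions of multivariate Archimedean copulas and their interplay with the Williamson transform. *J. Math. Anal. Appl.* 529. arXiv:2210.11868.

Lange, K. (1973). Decompositions of substochastic transition functions. *Proc. Amer. Math. Soc.* 37, 575–580.

Mai, J.-F. (2022). About the exact simulation of bivariate (reciprocal) Archimax copulas. *Depend. Model.* 10.

Mai, J.-F. and Scherer, M. (2011). Bivariate extreme-value copulas with discrete Pickands dependence measure. *Extremes* 14, 311–324.

Mai, J.-F. and Wang, R. (2021). Stochastic decomposition for $\ell_p$-norm symmetric survival functions on the positive orthant. *J. Multivariate Anal.* 184.

McNeil, A. J. and Nešlehová, J. (2009). Multivariate Archimedean copulas, $d$-monotone functions and $\ell_1$-norm symmetric distributions. *Ann. Statist.* 37, 3059–3097.

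Trutschnig, W., Schreyer, M. and Fernández-Sánchez, J. (2016). Mass distributions of two-dimensional extreme-value copulas and related results. *Extremes* 19, 405–427.
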